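\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\dv}{div}

\title{Surviving Neural Heat Death:\\ A Sharp Threshold for Langevin Dynamics in ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
As weight decay is removed, the Langevin equilibrium of a ReLU network concentrates on the zero function, an effect known as neural heat death. Does a network trained without weight decay actually die? We answer this exactly for two-layer networks with scalar output, trained by squared loss on $M$ inputs in general position in a half-space of $\R^n$. Heat death occurs if and only if $n\le2$, or $M\le n$, or the width is at most $n$. In all other cases the zero-regularization and infinite-time limits fail to commute, at every temperature and from every initialization. The same failure occurs at every depth when $n\ge3$ and $M$ and all hidden widths exceed $n$. A positive fraction of the probability then remains in a region of vanishing equilibrium mass, where the output converges to the posterior of linear regression. Nonlinear functions can survive as well. The converse comes from a general criterion for piecewise polynomial homogeneous networks, which also proves heat death for the deep network in which it was first simulated.
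\end{abstract}

\section{Introduction}

Noisy training of a neural network is often studied through its Gibbs equilibrium. Scaling symmetries prevent this equilibrium from existing unless the loss is regularized, say by $\lambda|\theta|^2/2$. \citet{portilheiro2026} proposed to read off the implicit bias of a parameterization by sending $\lambda\to0$ in the equilibrium distribution of the represented function $f$. For ReLU networks they obtained a drastic prediction. The parameters with $f=0$ fill an open cone, whose volume outgrows that of all other parameters of bounded loss, so $\Pr(f=0)\to1$. They called this \emph{neural heat death}. Is it the fate of unregularized training?

The question is whether two limits can be exchanged:
\[
\lim_{t\to\infty}\ \mathrm{Law}(f_t\mid\lambda=0)\ \overset{?}{=}\ \lim_{\lambda\to0}\ \lim_{t\to\infty}\ \mathrm{Law}(f_t\mid\lambda).
\]
\citet{portilheiro2026} proved that they can for diagonal linear networks, where the dynamics tracks the Gibbs distribution with $\lambda=1/2t$. They left homogeneous networks open, and reported a simulation of a deep ReLU network that dies as predicted.

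We show that the exchange fails as soon as the input dimension is at least three and is exceeded by the widths and the sample size. The region in which every neuron is active has far less volume than the dead cone, but far more than the passages leading out of it. As the weights grow, these passages close quickly enough to trap the network. The simulated network has a scalar input, and we prove that it does die.

We make the following contributions:
\begin{itemize}
\item a necessary and sufficient condition for heat death in two-layer ReLU networks (Theorem~\ref{thm:two});
\item the construction of surviving phases with exact limiting output distributions, both for networks of any depth (Theorem~\ref{thm:deep}) and around nonlinear teachers (Theorem~\ref{thm:teacher});
\item a general criterion under which the limits do commute, namely a Poincar\'e inequality that is allowed to lose a logarithm (Theorem~\ref{thm:criterion}).
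\end{itemize}
We know of no earlier proof or disproof of this exchange of limits for a network with nonlinear activations.

\section{Theoretical framework}
\label{sec:framework}

\paragraph{Networks and data}
We study $x\mapsto W_D\sigma(W_{D-1}\cdots\sigma(W_1x))$, where $\sigma$ is the ReLU, $W_j\in\R^{n_j\times n_{j-1}}$, $n_0=n$ and $n_D=1$. The weights form a vector $\theta\in\R^N$. The inputs $x_1,\dots,x_M$ are the rows of a matrix $X$, and the targets $y\in\R^M$ are arbitrary. We identify the network function with its vector of outputs $f=\pi(\theta)\in\R^M$ and take $L(\theta)=\ell(f)=|f-y|^2/2$.

The inputs are in \emph{general position} if any $\min(n,M)$ of them are linearly independent. They lie \emph{in a half-space} if some vector has positive inner product with all of them. The latter holds for nonzero nonnegative inputs. It also holds whenever first-layer biases are included by appending a constant coordinate.

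\paragraph{Langevin dynamics}
Fix $T>0$. Let $P_t$ be the law at time $t$ of
\[
d\theta_t=-\nabla L(\theta_t)\,dt+\sqrt{2T}\,dB_t,
\]
and put $f_t=\pi(\theta_t)$. Following \citet{portilheiro2026}, we compare $P_t$ with the Gibbs distribution at $\lambda=1/2t$,
\[
\gamma_t\propto G_t\,m,\qquad m(d\theta)=e^{-L(\theta)/T}d\theta,\qquad G_t(\theta)=e^{-|\theta|^2/4Tt}.
\]
We say that \emph{heat death occurs} if $\Pr(f_t=0)\to1$. We call an open cone $\cC$ a \emph{phase} if for every initial distribution there is $p>0$ such that
\begin{equation}
\label{eq:phase}
P_t\ \ge\ p\,\gamma_t(\,\cdot\mid\cC)-o(1)\qquad(t\to\infty),
\end{equation}
and if $p$ can be taken arbitrarily close to one for suitable initial distributions. Here $o(1)$ is a measure whose total mass tends to zero.

\paragraph{Conventions}
Rescaling time and the data, we set $T=1$ in all proofs. Constants $c,C>0$ may depend on the network and the data, but not on $t$. Norms $\|\cdot\|_q$ are those of $L^q(m)$, and $\cN$ is the standard Gaussian measure. We write
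\[
\xi=\theta/\sqrt{2t},\qquad \beta=(2t)^{D/2},\qquad f=\beta\pi(\xi).
\]
Let $\dv_mV=\dv V-V\cdot\nabla L$, so that the generator is $\cA=\dv_m\nabla$. By homogeneity,
\begin{equation}
\label{eq:virial}
\cV:=\theta\cdot\nabla L=D\,f\cdot(f-y)\ \ge\ \tfrac D2\left(|f|^2-|y|^2\right).
\end{equation}
Hence $\cA|\theta|^2\le C$ and the process does not explode.

We use the following standard facts, which hold because $L$ is locally Lipschitz (see \citet{albeverio2003} for the construction of the process). The semigroup $e^{t\cA}$ is symmetric on $L^2(m)$, with Dirichlet form $\int|\nabla g|^2dm$, and it evolves densities with respect to $m$. For $t>0$ these densities are continuous and positive. Bounded invariant functions lie in $W^{2,q}_{\rm loc}$ for all $q<\infty$ and are \emph{harmonic}, meaning that $\cA$ annihilates them.

\paragraph{Approximate solutions}
Both death and survival are proved by guessing a curve of densities and showing that the dynamics follows it for all time. Let $g_t\ge0$ be a function and $V_t$ a vector field, both locally Lipschitz in $(t,\theta)\in[1,\infty)\times\R^N$. Assume that $g$ and its first derivatives have Gaussian decay, and that $V$ and its first derivatives grow at most polynomially, locally uniformly in $t$. Define the residual and the total error by
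\[
r=\partial_tg+\dv_m(gV),\qquad
\mathrm{err}(t)=\int|r|\,dm+\int_{g>0}\frac{|gV+\nabla g|^2}{g}\,dm .
\]
The next lemma is a variant of the usual relative entropy estimate for two diffusions. It uses a bounded divergence, which tolerates a residual in $L^1$.

\begin{lemma}[Tracking]
\label{lem:track}
Suppose $\int g_t\,dm\to1$ and $\int_1^\infty\mathrm{err}(t)\,dt<\infty$.
\begin{enumerate}
\item[(a)] $\sup_{t\ge s}\|e^{(t-s)\cA}g_s-g_t\|_1\to0$ as $s\to\infty$.
\item[(b)] Let $h_t=e^{(t-s)\cA}h_s$, where $0\le h_s\in L^1\cap L^2$ is nonzero. Then $z=h/(g+h)$ satisfies $\int_s^\infty\!\int|\nabla z|^2g\,dm\,dt<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A(t)=\int gh/(g+h)\,dm$. First replace $h$ by $h+\epsilon$, which also solves $\partial_th=\cA h$ and puts $(1-z)^2$ in the domain of the Dirichlet form. Integrating by parts and using $(1-z)\nabla h=z\nabla g+(g+h)\nabla z$, we get
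\begin{align*}
A'&=\int\left[z^2\partial_tg+(1-z)^2\partial_th\right]dm\\
&=\int\left[z^2r+2z\nabla z\cdot(gV+\nabla g)+2(g+h)|\nabla z|^2\right]dm
\ \ge\ -\mathrm{err}+\int|\nabla z|^2g\,dm .
\end{align*}
Integrate in time and let $\epsilon\to0$, using Fatou's lemma. Since $A$ is bounded, (b) follows. If $h_s=g_s$, then $A(s)=\frac12\int g_s\,dm$, and
\[
\int\frac{(g_t-h_t)^2}{g_t+h_t}\,dm=\int(g_t+g_s)\,dm-4A(t)\le5\int_s^t\mathrm{err}.
\]
The Cauchy--Schwarz inequality gives (a).
\end{proof}

\paragraph{The dead solution}
Suppose $\{\pi=0\}$ has positive measure, as it does if $D\ge3$ or the inputs lie in a half-space. Take $g_t=c\,t^{-N/2}G_t$ and $V=\theta/2t$. As in Theorem~2 of \citet{portilheiro2026}, dominated convergence in $\xi$ shows that $\gamma_t(f=0)\to1$, and that $\int g_t\,dm\to1$ for a suitable $c$. Here $gV+\nabla g=0$ and $r=-g\cV/2t$. Therefore
\begin{equation}
\label{eq:dead}
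\int_1^\infty\mathrm{err}(t)\,dt=C\int\!\!\int_1^\infty\left|\partial_te^{-\ell(\beta\pi(\xi))}\right|dt\,\cN(d\xi)\le2C,
\end{equation}
because the convex function $\beta\mapsto\ell(\beta\pi(\xi))$ changes monotonicity at most once.

So the dynamics can follow the Gibbs curve. Any $P_s$ dominates a multiple of $g_sm$ on any ball, and Lemma~\ref{lem:track} gives $\liminf_t\Pr(f_t=0)>0$ from every initialization. What remains is whether anything else can happen.

\section{Two-layer networks}

\begin{theorem}[Threshold for heat death]
\label{thm:two}
Let $D=2$, and let the inputs be in general position in a half-space. For every target, every $T>0$ and every initial distribution, the following hold.
\begin{enumerate}
\item[(a)] If $n\le2$ or $\min(n_1,M)\le n$, then $\|P_t-\gamma_t\|_{\rm TV}\to0$, and heat death occurs.
\item[(b)] If $3\le n<\min(n_1,M)$, then
\[
0<\liminf_{t\to\infty}\Pr(f_t=0)\le\limsup_{t\to\infty}\Pr(f_t=0)<1.
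\]
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from Theorem~\ref{thm:criterion} and Lemma~\ref{lem:poincare}. Part (b) follows from Theorem~\ref{thm:deep}(a) and the dead solution.
\end{proof}

\paragraph{Where the threshold comes from}
The following heuristic guides the proofs. At time $t$ the weights have size $\sqrt t$ while the outputs have size one, so each independent output direction costs a factor $1/t$ in volume. On the dead cone there are no such directions. On the cone where every neuron is active on every input, the network is linear and there are $n$. Switching one neuron off on one input creates an $(n+1)$st direction, provided there are more than $n$ neurons and more than $n$ inputs. The walls of the active cone are then entropic barriers of growing height.

A neuron can avoid the walls by passing its incoming weights through zero. This exit has codimension $n$, and its relative size shrinks like a power of $t$. For $n\ge3$ it is missed with positive probability. For $n=2$ it is found at a rate of order $1/(t\log t)$, which is not integrable. The same borderline appears in Wiener's test for thorns \citep{ito1965}.

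\paragraph{Nonlinear phases}
Linear functions are not the only survivors. Let $v_1^*,\dots,v_k^*$ be the incoming weights of a teacher network, with $v_l^*\cdot x_a\ne0$ for all $l$ and $a$. Define
\[
\Delta_l=\mathrm{diag}\big(\one\{v_l^*\cdot x_a>0\}\big)_{a\le M},\qquad
\mathbf X=[\Delta_1X\mid\cdots\mid\Delta_kX]\in\R^{M\times kn}.
\]

\begin{theorem}
\label{thm:teacher}
Let $D=2$, $n\ge3$ and $n_1\ge k(n+1)$, with inputs in general position. Suppose $\mathbf X$ has rank $kn$ after deleting any one row. Split the neurons into $k$ groups, each of size at least $n+1$. Let $\cC$ be the open cone on which the preactivations of each neuron in group $l$ have the same signs as those of $v_l^*$. Then $\cC$ is a phase. The law of $f$ under $\gamma_t(\,\cdot\mid\cC)$ converges in total variation to $\cN(\Pi y,T\Pi)$, where $\Pi$ is the orthogonal projection onto the range of $\mathbf X$.
\end{theorem}
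\begin{proof}
See Appendix~\ref{app:survival}.
\end{proof}

The rank condition is mild. Suppose the inputs are sampled from a density that is positive on an open convex set, and the hyperplanes $(v_l^*)^\perp$ are distinct and meet this set. The $kn$ features defining $\mathbf X$ are then linearly independent functions. Almost surely, the odd and even samples each have full rank for large $M$, and the condition follows. If the teacher generates the targets, then $\Pi y=y$. In this phase the student keeps fitting the teacher, up to thermal noise.

\section{Deep networks}

\begin{theorem}[Survival and death at any depth]
\label{thm:deep}
Fix any target and any $T>0$.
\begin{enumerate}
\item[(a)] Let $D\ge2$, let the inputs be in general position in a half-space, and suppose
\[
3\le n<\min(M,n_1,\dots,n_{D-1}).
\]
Then the cone $\cC$ on which every hidden preactivation is positive on every input is a phase. The law of $f$ under $\gamma_t(\,\cdot\mid\cC)$ converges in total variation to $\cN(\Pi y,T\Pi)$, where $\Pi$ is the orthogonal projection onto the range of $X$. In particular, $\liminf_t\Pr(f_t\ne0)>0$ from every initial distribution.
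\item[(b)] Let $D\ge3$, and suppose $n=1$, or $M\le2$, or $n_{D-2}\le2$. Then for arbitrary inputs and every initial distribution, $\|P_t-\gamma_t\|_{\rm TV}\to0$, and heat death occurs.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a) see Appendix~\ref{app:survival}. Part (b) follows from Theorem~\ref{thm:criterion} and Lemma~\ref{lem:poincare}.
\end{proof}

The limit in (a) is the posterior of linear regression under a flat prior. Since $\gamma_t(\cC)\to0$, the equilibrium does not see this phase, although it can hold nearly all of the probability. Part (b) covers the ReLU experiment of \citet{portilheiro2026}, which has $D=4$, $n=1$ and $M=2$. By (a), the conclusion of that experiment becomes false with three input dimensions, four generic inputs in a half-space, and width four.

\section{General homogeneous networks}

Call a continuous map $\pi:\R^N\to\R^M$, $N\ge2$, \emph{piecewise polynomial of degree $D\ge1$} if there is a nonzero homogeneous polynomial $Q$ such that, on each component of $\{Q\ne0\}$, $\pi$ is a homogeneous polynomial map of degree $D$ (possibly zero). ReLU networks qualify: take for $Q$ the product of all nonzero polynomials that arise as a preactivation under some fixed pattern of gates. Section~\ref{sec:framework} applies to any such $\pi$.

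\begin{theorem}[Criterion for commuting limits]
\label{thm:criterion}
Let $\pi$ be piecewise polynomial, and let $\{\pi=0\}$ have positive measure. Suppose that for all large $t$ and all bounded locally Lipschitz $g$,
\begin{equation}
\label{eq:P}
\Var_{\gamma_t}(g)\le C\,t\log t\int|\nabla g|^2\,d\gamma_t .
\end{equation}
Then $\|P_t-\gamma_t\|_{\rm TV}\to0$ for every initial distribution.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:criterion}.
\end{proof}

\begin{lemma}[Poincar\'e inequality]
\label{lem:poincare}
Inequality \eqref{eq:P} holds under the hypotheses of Theorem~\ref{thm:two}(a), and under those of Theorem~\ref{thm:deep}(b).
\end{lemma}
\begin{proof}
See Appendix~\ref{app:poincare}.
\end{proof}

The idea of deducing the exchange of limits from a Poincar\'e inequality for $\gamma_t$ is due to \citet{portilheiro2026}. Their $\chi^2$ argument uses a constant $O(t)$, together with $\E_{\gamma_t}|\xi|^2\to0$, a special feature of diagonal networks. Here $\E_{\gamma_t}|\xi|^2\to N$, and our constant has an extra logarithm. We instead show that every bounded harmonic function is constant. A nonconstant one would have to accumulate mass faster than the volume of the stratum carrying it, and we rule out the strata one at a time.

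\section{Discussion and related work}

Renormalized entropy selects the stratum of fastest volume growth. The dynamics also depends on the passages between strata, and for wide ReLU networks this changes the answer. The trapping is entropic, and it persists at every temperature.

\citet{fornasier2025} show, for regular losses, that Langevin mass leaves every compact set when the Gibbs density is not integrable. They do not identify its limit in function space. Diffusion along a smooth manifold of minimizers is treated by \citet{katzenberger1991} and \citet{li2022}. For analytic losses on bounded domains, \citet{larsson2026} derives candidate low-temperature dynamics on singular strata, and suggests that the process ends in the deepest stratum it can reach. Our results fit this picture, but concern infinite time, unbounded cones and nonanalytic activations. Our use of resolution of singularities to measure volumes follows singular learning theory \citep{watanabe2009}. The link between distinct ways of escaping to infinity and bounded harmonic functions is classical \citep{grigoryan1999}.

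Dead ReLU networks have also been studied under Gaussian priors \citep{zavatone2021}, at initialization \citep{lu2020}, and under the state-dependent noise of SGD \citep{chen2023}. The matrix $\mathbf X$ is the gated design matrix used by \citet{pilanci2020}.

Several questions remain. We do not estimate the survival probability under standard initializations, list all phases, or give rates of convergence. For $D\ge3$ there are networks covered by neither part of Theorem~\ref{thm:deep}. Vector outputs and population losses are also not treated.

\begin{thebibliography}{99}
\bibitem[Albeverio et~al.(2003)]{albeverio2003} S.~Albeverio, Y.~Kondratiev and M.~R\"ockner. Strong Feller properties for distorted Brownian motion and applications to finite particle systems with singular interactions. \emph{Contemp. Math.} 317, 2003.
\bibitem[Bierstone and Milman(1997)]{bierstone1997} E.~Bierstone and P.~Milman. Canonical desingularization in characteristic zero by blowing up the maximum strata of a local invariant. \emph{Invent. Math.} 128, 1997.
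\bibitem[Chen et~al.(2023)]{chen2023} F.~Chen, D.~Kunin, A.~Yamamura and S.~Ganguli. Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks. \emph{NeurIPS}, 2023.
\bibitem[Derriennic(1976)]{derriennic1976} Y.~Derriennic. Lois ``z\'ero ou deux'' pour les processus de Markov. Applications aux marches al\'eatoires. \emph{Ann. Inst. H. Poincar\'e B} 12, 1976.
\bibitem[Fornasier et~al.(2025)]{fornasier2025} M.~Fornasier, L.~Sun and R.~Ward. Large-time analysis of the Langevin dynamics for energies fulfilling Polyak--{\L}ojasiewicz conditions. arXiv:2510.24925, 2025.
\bibitem[Grigor'yan(1999)]{grigoryan1999} A.~Grigor'yan. Analytic and geometric background of recurrence and non-explosion of the Brownian motion on Riemannian manifolds. \emph{Bull. Amer. Math. Soc.} 36, 1999.
\bibitem[Hironaka(1964)]{hironaka1964} H.~Hironaka. Resolution of singularities of an algebraic variety over a field of characteristic zero. \emph{Ann. of Math.} 79, 1964.
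\bibitem[It\^o and McKean(1965)]{ito1965} K.~It\^o and H.~McKean. \emph{Diffusion Processes and Their Sample Paths}. Springer, 1965.
\bibitem[Katzenberger(1991)]{katzenberger1991} G.~Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. \emph{Ann. Probab.} 19, 1991.
\bibitem[Larsson(2026)]{larsson2026} M.~Larsson. Langevin dynamics along the zero set of real-analytic potentials. arXiv:2608.09840, 2026.
\bibitem[Li et~al.(2022)]{li2022} Z.~Li, T.~Wang and S.~Arora. What happens after SGD reaches zero loss? A mathematical framework. \emph{ICLR}, 2022.
\bibitem[Lu et~al.(2020)]{lu2020} L.~Lu, Y.~Shin, Y.~Su and G.~Karniadakis. Dying ReLU and initialization: Theory and numerical examples. \emph{Commun. Comput. Phys.} 28, 2020.
\bibitem[Pilanci and Ergen(2020)]{pilanci2020} M.~Pilanci and T.~Ergen. Neural networks are convex regularizers: Exact polynomial-time convex optimization formulations for two-layer networks. \emph{ICML}, 2020.
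\bibitem[Portilheiro et~al.(2026)]{portilheiro2026} V.~Portilheiro, S.~Liebana, A.~Saxe and P.~Orbanz. Renormalized entropy from symmetries: Simplicity bias and neural heat death. arXiv:2611.27889, 2026.
\bibitem[Watanabe(2009)]{watanabe2009} S.~Watanabe. \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press, 2009.
\bibitem[Zavatone-Veth and Pehlevan(2021)]{zavatone2021} J.~Zavatone-Veth and C.~Pehlevan. Exact marginal prior distributions of finite Bayesian neural networks. \emph{NeurIPS}, 2021.
\end{thebibliography}

\appendix
\section{Proofs}

Notation introduced within a subsection is local to it.

\subsection{Surviving phases}
\label{app:survival}

Assume the hypotheses of Theorem~\ref{thm:deep}(a). For $0\le j<D$ let $b_j=(W_D\cdots W_{j+1})^\top\in\R^{n_j}$. Unless stated otherwise, the weights are those of $\xi$. On $\cC$ we have $f=Xw$ with $w=\beta b_0$. Hence the measures
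\[
\mu_t=\beta^ne^{-\ell(\beta\pi(\xi))}\cN(d\xi),\qquad
\mu_t^{\rm lin}=\beta^ne^{-\ell(\beta Xb_0)}\cN(d\xi)
\]
agree on $\cC$. The first is proportional to $\gamma_t$.

Under $\cN$, the vector $b_{D-1}$ and the vectors $b_{j-1}/|b_j|$ are independent standard Gaussians. The density of $\mu_t^{\rm lin}$ depends only on $b_0$, so after normalization it keeps the following property of $\cN$.
\begin{quote}
(G) The directions $\hat b_1,\dots,\hat b_{D-1}$ are independent and uniform. Given all the $b_j$, the hidden matrices are independent, and $W_j$ is a fixed matrix plus $(I-\hat b_j\hat b_j^\top)$ times a standard Gaussian matrix.
\end{quote}

\paragraph{The limiting distribution}
Let $\cM$ be the manifold $\{b_1\ne0,\ b_0=0\}$. Each $\xi$ with $b_1\ne0$ is obtained from a unique $\omega\in\cM$ by adding $b_1w^\top/(\beta|b_1|^2)$ to its first layer. In these coordinates
\begin{equation}
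\label{eq:product}
\mu_t^{\rm lin}=e^{-\ell(Xw)}\,e^{-|w|^2/(2\beta^2|b_1|^2)}\,dw\,\nu(d\omega),
\end{equation}
where $\nu$ is the $\cN$-law of $\omega$, weighted by $(2\pi)^{-n/2}|b_1|^{-n}$. It has a smooth positive density on $\cM$. Under $\cN$, $|b_1|$ is a product of independent $\chi_{n_j}$ variables with $n_j\ge n+1$, so $\E|b_1|^{-n-1/2}<\infty$. Thus $\nu$ is finite, the masses of $\mu_t^{\rm lin}$ are bounded, and
\begin{equation}
\label{eq:smallb}
\mu_t^{\rm lin}(|b_1|<\eta)\le C\eta^{1/2}.
\end{equation}

The set $\cM\cap\cC$ is nonempty. Choose $W_1$ with $W_1X^\top>0$, and generic positive $W_2,\dots,W_{D-1}$. The product $B=W_{D-1}\cdots W_2$ (the identity if $D=2$) has rank greater than $n$. So some $W_D$ annihilates $BW_1$ but not $B$.

Property (G) also holds under $\nu$, so $\nu$-almost surely no entry of $W_j\cdots W_1X^\top$, $1\le j<D$, vanishes. Hence $\one_\cC(\xi)\to\one_\cC(\omega)$ almost everywhere. By dominated convergence in \eqref{eq:product}, $\mu_t(\cC)$ has a positive limit, and the conditional law of $w$ converges in total variation to the law proportional to $e^{-\ell(Xw)}dw$. This gives the stated limit for $f$.

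\paragraph{The exits}
Let $s(\xi)$ be the \emph{third smallest} hidden preactivation, over all pairs of a neuron and an input. On $\{s>0\}$ at most two gates are closed. The proof that $\cC$ is a phase uses two estimates.

\begin{lemma}[Corners]
\label{lem:corner}
$\mu_t(\cC\cap\{s<\eta\})\le C\eta^{9/4}$.
\end{lemma}

\begin{lemma}[Walls]
\label{lem:wall}
$\mu_t(\{s>0\}\setminus\cC)\le C\beta^{-1/2}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:deep}(a)]
\emph{An approximate solution.} Put $\eta=t^{-1/8}$ and $d=N-Dn$, and define
\[
\chi=\min\left(1,s(\xi)_+/\eta\right),\qquad \bar g=c\,t^{-d/2}G_t,\qquad g=\bar g\chi^2.
\]
In the variable $\xi$, the measure $\bar g_tm$ is a fixed multiple of $\mu_t$. By the two lemmas, we can choose $c$ so that $\|g_tm-\gamma_t(\,\cdot\mid\cC)\|_{\rm TV}\to0$.

Let $V=(\theta-DY)/2t$, where $Y$ has only a first-layer component,
\[
Y=\frac{b_1(\theta)\,(X^+f)^\top}{\max\left(|b_1(\theta)|^2,\ \eta^2(2t)^{D-1}\right)},\qquad X^+=(X^\top X)^{-1}X^\top.
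\]
On $\cC$ we have $Y=\varrho\,\hat b_1\hat b_1^\top W_1(\theta)$, with $\varrho=\min(1,|b_1(\xi)|^2/\eta^2)$. There $\dv Y=\varrho n$ and $Y\cdot\nabla f=\varrho f$, so
\begin{equation}
\label{eq:cancel}
\dv_mV-\frac d{2t}=\frac{(1-\varrho)(Dn-\cV)}{2t}\qquad\text{on }\cC.
\end{equation}
Almost everywhere, direct differentiation gives
\begin{gather*}
r=g\left(\dv_mV-\frac d{2t}+\frac{D\,Y\cdot\theta}{4t^2}\right)
+2\bar g\chi\left(\partial_t\chi+\frac{(\theta-DY)\cdot\nabla\chi}{2t}\right),\\
\frac{|gV+\nabla g|^2}{g}=\bar g\left|2\nabla\chi-\frac{D\chi Y}{2t}\right|^2\quad\text{where }g>0 .
\end{gather*}
Let $\mathcal P$ denote a polynomial in $|\xi|$ and $|f|$ whose coefficients do not depend on $t$. Since $|\nabla f|\le C|\theta|^{D-1}$,
\[
|Y|\le\frac{\mathcal P\sqrt t}{\beta\eta},\qquad
|\dv_mY|\le\frac{\mathcal P}{\eta},\qquad
\eta\sqrt t\,|\nabla\chi|+t\left|\partial_t\chi+\frac{\theta\cdot\nabla\chi}{2t}\right|\le\mathcal P\,\one_{0<s<\eta}.
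\]
Using \eqref{eq:cancel} and $\beta\eta\ge t^{7/8}$, we obtain
\[
t\,\mathrm{err}(t)\le\int_\cC\mathcal P\left(t^{-7/8}+\one_{|b_1|<\eta}+\eta^{-2}\one_{s<\eta}\right)d\mu_t
+\eta^{-2}\int_{\{s>0\}\setminus\cC}\mathcal P\,d\mu_t .
\]
The region $|\xi|+|f|>\log t$ contributes less than any power of $t$. Elsewhere $\mathcal P\le C(\log t)^C$. By \eqref{eq:smallb} and the two lemmas,
\[
t\,\mathrm{err}(t)\le C(\log t)^C\left(t^{-7/8}+\eta^{1/2}+\eta^{1/4}+\eta^{-2}\beta^{-1/2}\right)=O(t^{-1/33}).
\]
So Lemma~\ref{lem:track} applies.

\emph{The phase property.} Given $\epsilon>0$, Lemma~\ref{lem:track}(a) provides a time $t_0$ and a ball $K$ such that $h_t=e^{(t-t_0)\cA}(g_{t_0}\one_K)$ satisfies $\|h_t-g_t\|_1\le\epsilon$ for all $t\ge t_0$. By Lemma~\ref{lem:track}(b), $t\int|\nabla z|^2g_t\,dm\to0$ along some sequence $t_k\to\infty$.

Consider a compact subset of $\R^n\times(\cM\cap\cC)$. On it, $\chi=1$ for large $t$, the maps $(w,\omega)\mapsto\xi$ are uniformly Lipschitz, and the density in \eqref{eq:product} has a positive uniform limit. So the gradient of $z_{t_k}$ in $(w,\omega)$ tends to zero in $L^2_{\rm loc}$. Along a subsequence, $h/g=z/(1-z)$ therefore converges in measure to a constant $p_i\in[0,\infty]$ on the $i$th connected component of $\R^n\times(\cM\cap\cC)$.

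This set is semialgebraic, so it has finitely many components. Each has a limiting mass $\nu_i>0$ that does not depend on $\epsilon$. Fatou's lemma gives $\sum_i\nu_i|p_i-1|\le\epsilon$. With $p=1-\epsilon/\min_i\nu_i$, which is positive for small $\epsilon$, it follows that $\|(pg_{t_k}-h_{t_k})_+\|_1\to0$. Restarting Lemma~\ref{lem:track}(a) at the times $t_k$ gives $\|(pg_t-h_t)_+\|_1\to0$ as $t\to\infty$.

For any initial distribution, $P_{t_0}$ dominates a positive multiple of $h_{t_0}m$, which proves \eqref{eq:phase}. Finally, start the process from the normalized measure $h_{t_0}m$. Then \eqref{eq:phase} holds with a constant close to one. The shift of time by $t_0$ is harmless, since $G_{t+t_0}\ge G_t$ and the ratio of their integrals over $\cC$ tends to one.
\end{proof}

We now prove the two estimates. Both use the following bound. For $0<q<1$ and a standard scalar Gaussian $\zeta$,
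\begin{equation}
\label{eq:neg}
\E|u\zeta+v|^{-q}\le C_q(|u|+|v|)^{-q}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:corner}]
Let $Z^j=W_j\cdots W_1X^\top$ and $q=3/4$. By Markov's inequality and a union bound, it suffices to bound $\int|z_1z_2z_3|^{-q}d\mu_t^{\rm lin}$ uniformly in $t$, for any three distinct entries of $Z^1,\dots,Z^{D-1}$.

A \emph{factor} in layer $j$ with input set $S$ is either a product $\prod_{a\in S}|Z^j_{ia}|$ along one neuron, or a minor $|\det Z^j_{I,S}|$. Its \emph{size} is $|S|$. We bound the $(-q)$th moment of every product of factors of total size three in which no two factors share a neuron. This class contains $|z_1z_2z_3|$.

Condition on all the $b_j$. Let $j$ be the highest layer that occurs, and condition also on the lower layers. List the rows of $W_j$ that occur, factor by factor, as $i_1,i_2,\dots$. By (G), row $i_l$ given the preceding rows is Gaussian with covariance $\sigma_l^2I$, where
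\[
\sigma_l^2=\frac{1-\sum_{k\le l}\hat b_{j,i_k}^2}{1-\sum_{k<l}\hat b_{j,i_k}^2}.
\]
As $\hat b_j$ is uniform, the $\sigma_l^2$ are independent with laws $\mathrm{Beta}((n_j-l)/2,1/2)$.

For a factor with input set $S$, let $\mathsf v$ be the volume spanned by the columns of $Z^{j-1}$ indexed by $S$. For a product along row $i_l$, the successive conditional standard deviations of its entries multiply to $\sigma_l^{|S|}\mathsf v$. A minor equals $\mathsf v$ times the product of the successive Gram--Schmidt lengths of its rows of $W_j$, projected onto the span of those columns. Given the preceding rows, the length belonging to row $i_l$ is at least the absolute value of a scalar Gaussian of variance $\sigma_l^2$.

Integrate the rows from last to first, using \eqref{eq:neg}. The $(-q)$th power of each factor is replaced by $C\mathsf v^{-q}\prod\sigma_l^{-qk_l}$, with the product over its rows. Here $k_l=|S|$ for a product, and $k_l=1$ for each row of a minor. If $j>1$, bound each $\mathsf v$ below by a minor of $Z^{j-1}$ on neurons not yet used. This gives another product in our class, and we continue downward. If $j=1$, each $\mathsf v$ is a positive constant, since any three inputs are independent.

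It remains to integrate the powers of $\sigma_l$, which are independent across layers. Within a layer $\sum_lk_l\le3$. Hence $qk_l<k_l\le4-l\le n_j-l$, and these moments are finite.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:wall}]
Fix a pattern of gates $\Gamma_j\in\{0,1\}^{n_j\times M}$ with one or two zeros in total. Where this pattern occurs, the activations are the polynomials $H_0=X^\top$ and $H_j=\Gamma_j\odot(W_jH_{j-1})$. Write $H=H_{D-1}$. Integrating out $W_D$ bounds the $\mu_t$-mass of the pattern by
\[
\beta^n\,\E_\cN\det(I+\beta^2H^\top H)^{-1/2}\le\beta^{\,n-q(n+1)}\,\E_\cN|\mathsf m|^{-q}.
\]
This holds for any $q\in(0,1)$ and any minor $\mathsf m$ of $H$ of order $n+1$, by the Cauchy--Binet formula. Take $q(n+1)=n+\frac12$. We must find a minor with $\E_\cN|\mathsf m|^{-q}<\infty$.

In each hidden layer, label $n+1$ neurons by $0,\dots,n$, so that some neuron labelled $0$ has a closed gate, say at input $a$. Let $\Gamma_l^{\ge j}\in\{0,1\}^M$ be the entrywise product of the gates of label $l$ in layers $j,\dots,D-1$. For a set $S$ of $n+1$ inputs, let $\mathsf m_j$ be the minor on $S$ of the matrix with rows $\Gamma_l^{\ge j}\odot(W_jH_{j-1})_l$.

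Then $\mathsf m_{D-1}$ is a minor of $H$. Each $\mathsf m_j$ is affine in each entry of $W_j$. For $j\ge2$, it becomes $\mathsf m_{j-1}$ when $W_j$ is replaced by the zero--one matrix that matches labels. Applying \eqref{eq:neg} one entry at a time gives $\E|\mathsf m_j|^{-q}\le C\,\E|\mathsf m_{j-1}|^{-q}$. In the same way, $\E|\mathsf m_1|^{-q}<\infty$ if $\mathsf m_1$ is not the zero polynomial.

The vectors $\Gamma_l^{\ge1}$ have a zero at $(0,a)$ and at most one other zero, at $(l',a')$. Choose first-layer rows such that $v_1,\dots,v_n$ is a basis and $v_0\cdot x_a\ne0$, with $v_{l'}\cdot x_{a'}=0$ if the second zero is present. The second zero then has no effect. The gated rows span the range of $X$ together with the $a$th coordinate vector. That vector is not in the range of $X$, because the other $M-1\ge n$ inputs span $\R^n$. So the rows are independent, and $\mathsf m_1\not\equiv0$ for some $S$.
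\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:teacher}]
We apply the same argument group by group. Let $u_l$ and $W_{1,l}$ be the outgoing and incoming weights of group $l$. On $\cC$ we have $f=\mathbf Xw$, where $w_l=\beta W_{1,l}^\top u_l$. Replace $X$ by $\mathbf X$ in $\mu_t^{\rm lin}$, replace $\beta^n$ by $\beta^{kn}$, and put $d=N-2kn$. Multiply each preactivation by its sign on $\cC$ before defining $s$.

Then $\cM$ and $\nu$ are products over groups. Property (G) holds independently for each group, and \eqref{eq:smallb} holds for each $u_l$. The set $\cM\cap\cC$ is nonempty, since each group has more than $n$ neurons. The limiting distribution and Lemma~\ref{lem:corner} follow as before.

In Lemma~\ref{lem:wall}, one or two gates now differ from their values on $\cC$. Take a neuron with a changed gate, say at input $a$, and $n$ further neurons from each group. Give the latter a basis of weights within each group, and neutralize the second changed gate as above. The resulting features span the range of $\mathbf X$ together with the $a$th coordinate vector. By the rank hypothesis this span has dimension $kn+1$. So some minor of order $kn+1$ is a nonzero polynomial that is affine in each weight, and the bound $C\beta^{-1/2}$ follows.

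Finally, give $Y$ the block $u_l(\theta)(\mathbf X^+f)_l^\top/\max(|u_l(\theta)|^2,2t\eta^2)$ in group $l$. On $\cC$, the left side of \eqref{eq:cancel} is at most $\mathcal P/t$ in absolute value, and it vanishes unless some $|u_l(\xi)|<\eta$. The remaining estimates are unchanged.
\end{proof}

\subsection{The criterion for commuting limits}
\label{app:criterion}

If $g$ is harmonic, or is the positive part of a harmonic function, Caccioppoli's inequality states that
\begin{equation}
\label{eq:cacc}
\int_{|\theta|\le R}|\nabla g|^2dm\le CR^{-2}\int_{|\theta|\le2R}g^2\,dm .
\end{equation}
For bounded $g$, this justifies the integrations by parts against $G_t$ below. The main step is the following.

\begin{lemma}[Growth]
\label{lem:growth}
Let $g\le1$ be the positive part of a harmonic function, and put
\[
Z(t)=\int g^2G_t\,dm,\qquad \cE(t)=t\int|\nabla g|^2G_t\,dm .
\]
If $\cE\ge c_0Z/\log t$ for some $c_0\in(0,1)$ and all large $t$, then $g=0$.
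\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Let $g_t$ be the dead solution, so that $\partial_tg_t=\cA g_t+r$. If $0\le p\le1$ is harmonic, then
\[
\frac d{dt}\int p\,g_t\,dm=\int p\,r\,dm,\qquad
\frac d{dt}\int p^2g_t\,dm=2\int|\nabla p|^2g_t\,dm+\int p^2r\,dm .
\]
By \eqref{eq:dead}, the mean and variance of $p$ under $\gamma_t$ converge, and $\int^\infty\!\int|\nabla p|^2d\gamma_t\,dt<\infty$. Since $\int^\infty dt/(t\log t)=\infty$, inequality \eqref{eq:P} forces the limiting variance to be zero.

Let $\bar p$ be the limiting mean and let $g=(p-\bar p-\epsilon)_+$. Then $\gamma_t(g>0)\to0$, so $\int g^2d\gamma_t\le2\Var_{\gamma_t}(g)$ for large $t$. By \eqref{eq:P} and Lemma~\ref{lem:growth}, $g=0$. Thus $p\le\bar p$, and the same argument for $1-p$ gives $p=\bar p$. Every bounded harmonic function is therefore constant.

Next we show that time shifts are negligible. Let $h$ be continuous with compact support, and let $h_u=e^{u\cA}h$. The spectral theorem gives $\|\partial_u^Nh_u\|_2\le Cu^{-N}$. Regard $u\mapsto h_u$, for $u\in[t,2t]$, as a curve in $L^1(\{|\theta|\le t\},m)$. It is bounded, and its $N$th derivative is $O(t^{-N/2})$ by Cauchy--Schwarz. The Landau--Kolmogorov inequality bounds its first derivative by $C(S^{-1}+S^{N-1}t^{-N/2})$ for any $0<S\le t$, so this derivative tends to zero uniformly. The mass outside the ball is $O(1/t)$, since $\cA|\theta|^2\le C$. Hence $\|h_{t+s}-h_t\|_1\to0$ for each fixed $s$.

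We finish with a standard duality argument \citep{derriennic1976}. The closed subspace $\{h\in L^1:\|e^{t\cA}h\|_1\to0\}$ contains every $h-e^{s\cA}h$. A bounded function that annihilates it is invariant, and so constant. By the Hahn--Banach theorem, the subspace contains every function of integral zero. Thus the laws obtained from any two initial distributions merge in total variation. Comparing $P_s$ with $\gamma_s$ for large $s$, and applying Lemma~\ref{lem:track}(a), completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Write $\tau=\log t$, $\dot Z=dZ/d\tau$ and $R=|\theta|$. We have $\cA(g^2)=2|\nabla g|^2$ and $t\cA G_t=G_t(R^2/4t-N/2+\cV/2)$. Therefore
\begin{equation}
\label{eq:Zdot}
\dot Z=\int\frac{R^2}{4t}g^2G_t\,dm=2\cE+\frac N2Z-\frac12\int\cV g^2G_t\,dm .
\end{equation}
Put $\Phi=1+|f|^2+R^2/t$. Equations \eqref{eq:virial} and \eqref{eq:Zdot} give
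\begin{equation}
\label{eq:moment}
\int\Phi g^2G_t\,dm\le C(Z+\cE).
\end{equation}
We will bound the last integral in \eqref{eq:Zdot} to precision $Z/\tau$.

\emph{Step 1: charts.} We use resolution of singularities \citep{hironaka1964,bierstone1997} in the following form. Given a nonzero analytic function on $S^{N-1}$, there are a compact analytic manifold and an analytic map $\varphi$ from it onto $S^{N-1}$, which is an isomorphism away from the zeros of the function. In suitable local coordinates, the pulled-back function and the Jacobian of $\varphi$ are both monomials times nonvanishing analytic functions.

Apply this to the product of $Q$ and the squared norms of the nonzero pieces of $\pi$. Each factor is then locally a monomial times a nonvanishing function. If a sum of squares of analytic functions is a squared monomial times a nonvanishing function, each of them is divisible by the monomial. Take a partition of unity, split each chart into orthants, and write the coordinates as $\pm e^{-z_k}$ with $z\in\R_+^{N-1}$. Then $m$ is a finite sum of images, under $\theta=R\varphi$, of measures $J\tilde m$, where
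\[
\tilde m=e^{-\ell(f)}e^{-b\cdot z}R^{N-1}\,dz\,dR,\qquad f=R^De^{-a\cdot z}F,\qquad a_k\ge0,\quad b_k\ge1 .
\]
The functions $J\ge0$, $F$ and $\varphi$ depend only on $z$ and are bounded, and their $z_k$-derivatives are $O(e^{-z_k})$. The image of $\tilde m$ is at most $Cm$. In each piece, either $F=0$ (a \emph{dead} piece) or $|F|\ge c$ (a \emph{live} piece).

Let $\mathcal K$ be the finite set consisting of $0$, $N-1$, and all ratios $Db_k/a_k<N-1$ from live pieces. Fix consecutive elements $\kappa<\kappa'$ of $\mathcal K$, and put $\alpha=(N-\kappa)/2$ and $\alpha'=(N-\kappa')/2$. Fix an integer $j\ge0$, with $j=0$ if $\kappa=0$. Fix also $\epsilon=c_0/4$ and a large constant $z_*$. In a live piece, define
\begin{gather*}
d=\kappa a/D-b,\qquad K=\{k:d_k\ge0\},\qquad \tilde z_k=\one_{k\in K}(z_k-z_*)_+,\\
A=a\cdot\tilde z,\qquad \Delta=d\cdot\tilde z\ge0,\qquad \nu=\#\{k:\tilde z_k>0\},\qquad \Lambda=D\tau/2,\\
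\mathcal B=\{A>1,\ \Delta+\nu-1<(j-\epsilon)A/\Lambda\}.
\end{gather*}
The set $\mathcal B$ is empty if $j=0$.

\emph{Step 2: volumes.} For a set $S$ of values of $z$, let $\mathrm{vol}(S)=\int_S\Phi G_t\,d\tilde m$. We claim that, for $A_0\ge1$ and large $t$,
\begin{equation}
\label{eq:vols}
\mathrm{vol}\{A\le A_0\}\le Ce^{NA_0}t^{\alpha'}\tau^N,\qquad
\mathrm{vol}(\mathcal B)\le Ct^\alpha\tau^{j-1},
\end{equation}
with $C$ independent of $A_0$.

Suppose $\kappa>0$. Put $s=\log(R/\sqrt t)$ and $x=Ds+\Lambda-a\cdot z$, so that $|f|\asymp e^x$. Then $e^{-b\cdot z}=R^{-\kappa}e^{\kappa x/D}e^{d\cdot z}$. Since $0<\kappa<N$,
\[
\Phi G_t\,d\tilde m\le Ct^\alpha e^{-c|s|-c|x|}e^{d\cdot z}\,dz\,ds .
\]
Integrating over $s$ gives
\begin{equation}
\label{eq:V}
\mathrm{vol}(S)\le Ct^\alpha\int_Se^{-c|a\cdot z-\Lambda|}e^{d\cdot z}\,dz .
\end{equation}
Note that integrating $e^{-c|a\cdot z-\Lambda|}$ over any $l\ge1$ coordinates with $a_k>0$ gives $O(\tau^{l-1})$, uniformly in the other coordinates.

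For the first claim, use \eqref{eq:V} with $\kappa'$ in place of $\kappa$, keeping the set $\{A\le A_0\}$ unchanged. In the last exponential, the coordinates in $K$ contribute at most $Ce^{NA_0}$. The others have nonpositive exponents, and negative ones if $a_k=0$. The claim follows.

For the second claim, split $\mathcal B$ in two. Where $A\le(1+\epsilon/j)\Lambda$, we have $\nu\le j$ and $\Delta\le j$. So at most $j$ coordinates in $K$ exceed $z_*$, the coordinates in $K$ contribute a bounded factor to $e^{d\cdot z}$, and those outside $K$ have $d_k<0$. This part of the integral is $O(\tau^{j-1})$. On the rest of $\mathcal B$, we have $a\cdot z-\Lambda\ge c'\,a\cdot z$ and $\Delta\le j\,a\cdot z/\Lambda$. That part is $O(1)$ for large $t$.

\emph{Step 3: integration by parts.} In a live piece, let $U=D\tilde z/\max(A,1)$. This vector field in $z$ is bounded, has bounded divergence, and is tangent to the boundary of the orthant. It satisfies
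\[
a\cdot U=D\min(A,1),\qquad \sum_kU_ke^{-z_k}\le\frac{Ce^{-z_*}}{\max(A,1)}.
\]
Integrate $\dv_z(Ug^2Je^{-\ell-b\cdot z})$ at fixed $R$, and then integrate in $R$ against $G_tR^{N-1}$. Derivatives of $J$, $F$ and $g$ carry a factor $e^{-z_k}$. We get
\[
\left|\int\big[\min(A,1)\cV-b\cdot U+\dv U\big]g^2G_tJ\,d\tilde m\right|
\le C_0e^{-z_*}\int\frac{\Phi g^2+t|\nabla g|^2}{\max(A,1)}G_t\,d\tilde m,
\]
with $C_0$ independent of $z_*$. On $\{A>1\}$,
\[
b\cdot U-\dv U=\kappa-\frac{D(\Delta+\nu-1)}{A}.
\]
This is at most $\kappa$, and outside $\mathcal B$ it is at most $\kappa-2(j-\epsilon)_+/\tau$. On dead pieces $\cV=0$, which obeys the latter bound for large $t$.

Sum over the pieces. On $\{A>A_0\}$, bound the error term by \eqref{eq:moment}. On $\{A\le A_0\}$ and on $\mathcal B$, use $g\le1$ and \eqref{eq:vols}, noting that the loss on $\mathcal B$ is at most $2j/\tau$ pointwise. After enlarging $C_0$,
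\[
\int\cV g^2G_t\,dm\le\left(\kappa-\frac{2(j-\epsilon)_+}{\tau}\right)Z
+C_0e^{-z_*}\left(\cE+\frac Z{A_0}\right)
+Ce^{NA_0}t^{\alpha'}\tau^N+C\one_{j\ge1}t^\alpha\tau^{j-2}.
\]

\emph{Step 4: descent.} Let $\delta=(\alpha-\alpha')/(N+2)$. Insert the last bound into \eqref{eq:Zdot}, take $z_*$ large, and use $\cE\ge c_0Z/\tau$. The choice $A_0=\delta\tau$, and the choice $A_0=1$ with $j=0$, give respectively
\begin{align}
\dot Z&\ge\left(\alpha+\frac{j+c_0/2}{\tau}\right)Z-Ct^{\alpha-\delta}-C\one_{j\ge1}t^\alpha\tau^{j-2},\label{eq:ode1}\\
\dot Z&\ge(\alpha-\delta/2)Z-Ct^{\alpha'}\tau^N.\label{eq:ode2}
\end{align}

Suppose $Z=O(t^\alpha\tau^j)$. Then $Zt^{-\alpha}\tau^{-j-c_0/2}\to0$, and we may integrate its derivative from $\tau$ to infinity. By \eqref{eq:ode1}, we get $Z=O(t^\alpha\tau^{j-1})$ if $j\ge1$, and $Z=O(t^{\alpha-\delta})$ if $j=0$. In the latter case $Zt^{-\alpha+\delta/2}\to0$, and \eqref{eq:ode2} gives $Z=O(t^{\alpha'}\tau^N)$ in the same way.

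Start from the trivial bound $Z=O(t^{N/2})$, which is the case $\kappa=j=0$. After finitely many steps we reach $\kappa'=N-1$, that is, $Z=O(t^{1/2}\tau^N)$. The right side of \eqref{eq:cacc} then tends to zero as $R\to\infty$. Hence $\cE=0$, and so $Z=0$.
\end{proof}

\subsection{The Poincar\'e inequality}
\label{app:poincare}

\begin{proof}[Proof of Lemma~\ref{lem:poincare}]
We work in the variable $\xi$, with $\mu\propto e^{-\ell(\beta\pi(\xi))}\cN$. We must show that $\mu$ has Poincar\'e constant $O(\log\beta)$. Let $v_1,v_2,\dots$ be the rows of $W_{D-1}$, and let $E$ be the matrix whose $M$ rows are the inputs to that layer. One of two cases holds:
\begin{enumerate}
\item[(i)] $D=2$, $E=X$ is in general position, and $\min(n_1,M)\le n$;
\item[(ii)] $E$ has rank at most two for all values of the earlier layers.
\end{enumerate}
Fix a closed ball $B$ inside $\{Xv<0\}$ if $D=2$, and inside the open negative orthant if $D\ge3$. A neuron with weights in $B$ is dead. We use the standard fact that $\cN$ conditioned on a convex set has Poincar\'e constant at most one.

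\emph{Step 1: reduction to one neuron.} Integration by parts gives
\[
\int(|\xi|^2+\cV-N)g^2\,d\mu=2\int g\,\xi\cdot\nabla g\,d\mu.
\]
By \eqref{eq:virial}, $\int|\xi|^2g^2d\mu\le C\int(g^2+|\nabla g|^2)d\mu$. So for a large fixed $R_0$, with $B\subset\{|v|<R_0\}$,
\[
\int g^2d\mu\le2\int_{|\xi|\le R_0}g^2d\mu+\int|\nabla g|^2d\mu .
\]
Fix the earlier layers, of total norm at most $R_0$, and all rows of $W_{D-1}$ except one, called $v$. Let $\nu$ be the conditional measure of $(W_D,v)$. We will show that, uniformly in the fixed weights,
\begin{equation}
\label{eq:one}
\int_{|v|\le R_0}g^2d\nu\le C\int_{v\in B}g^2d\nu+C\log\beta\int|\nabla g|^2d\nu .
\end{equation}
Applying this to each row in turn gives $\int g^2d\mu\le C\int_{\mathcal D}g^2d\mu+C\log\beta\int|\nabla g|^2d\mu$. Here $\mathcal D$ is the set where the earlier layers have norm at most $R_0$ and every $v_i$ lies in $B$. This set is convex, and on it $\mu$ is proportional to $\cN$. Subtracting from $g$ its mean on $\mathcal D$ then proves the lemma.

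\emph{Step 2: the output weights.} Write $W_D=(s,u)$, where $s$ is the weight of the chosen neuron. Then $f=\beta(s\,h(v)+Hu)$, where $h(v)=\sigma(Ev)$ and the columns of $H$ are the other neurons' activations. Define
\[
K=(I+\beta^2HH^\top)^{-1},\quad \Sigma=(I+\beta^2H^\top H)^{-1},\quad
\phi=\beta K^{1/2}h,\quad \psi=\beta H^\top K^{1/2}\phi .
\]
We have $\|\beta H^\top K^{1/2}\|\le1$, and both $|\phi(v)|$ and $|\Sigma^{-1/2}\psi(v)|$ are at most $\beta|h(v)|\le C\beta|v|$. Completing the square shows that
\[
u=\tilde u+\beta H^\top Ky-s\,\psi(v),
\]
where $\tilde u\sim\cN(0,\Sigma)$ is independent of $(s,v)$. We normalize $\nu$ so that $(s,v)$ has density
\[
\exp\left(-\tfrac12|s\phi(v)-K^{1/2}y|^2-\tfrac12s^2-\tfrac12|v|^2\right).
\]

Put $a(v)=(1+|\phi(v)|^2)^{1/2}$, and let $\nu_v$ be the slice of $\nu$ at a bounded $v$. In the coordinates $(as,\Sigma^{-1/2}\tilde u)$, it is a standard Gaussian with bounded mean and total mass $\asymp1/a$. The map from these coordinates to $(s,u)$ is $2$-Lipschitz.

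Let $\langle\cdot\rangle$ be the uniform average over $|\Sigma^{-1/2}\tilde u|\le1$. The Gaussian Poincar\'e inequality and the trace theorem give, for each fixed $|s|\le C/a(v)$,
\begin{equation}
\label{eq:slice}
\int g^2d\nu_v\le\frac Ca\langle g^2\rangle+C\int|\nabla g|^2d\nu_v,
\qquad
\frac1a\langle g^2\rangle\le C\int(g^2+|\nabla g|^2)\,d\nu_v .
\end{equation}
Moreover, wherever $s$, $v$ and $s\phi(v)$ are bounded, $\nu$ dominates a fixed multiple of $ds\,dv\,\langle\cdot\rangle$. Both facts remain true if the averaging set is translated by a vector of bounded $\Sigma^{-1/2}$-norm, which may depend on $(s,v)$.

\emph{Step 3: case (i).} Fix a set $S$ of inputs, with coordinate projection $\Pi_S$. Let $\Omega$ be the set of $|v|<R_0$ with $v\cdot x_k<0$ for all $k\notin S$. It is convex and contains $B$. Let $O\subset\Omega$ be the part where $v\cdot x_k>0$ for all $k\in S$. Put $\Lambda=\max(1,\beta\|K^{1/2}\Pi_S\|)\le\beta$. Then $\phi$ and $\psi$ are $C\Lambda$-Lipschitz on $\Omega$, and $\phi(v)=\beta K^{1/2}\Pi_SXv$ on $O$.

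We claim that $\|K^{1/2}\Pi_SX\|\ge c\|K^{1/2}\Pi_S\|$. If $|S|\le n$, this holds because $\Pi_SX$ maps onto $\R^S$. If $|S|>n$, then $n_1\le n$, so the range of $\Pi_SX$ has dimension $n>n_1-1$. It therefore contains a unit vector orthogonal to the columns of $H$. This vector is fixed by $K$, and $\|K\|\le1$, so the claim follows. Consequently there is a unit vector $e$ with $a(v)\ge c(1+\Lambda|e\cdot v|)$ on $O$.

Fix $s\in[0,1/\Lambda]$ and $\tilde u$, and let $F(v)$ be the corresponding value of $g$. Then $|\nabla F|\le C|\nabla g|$ on $\Omega$. Extend $F$ boundedly from $H^1(\Omega)$ to $H^1(\R^n)$. Its squared integral over any hyperplane is then at most $C\|F\|_{H^1(\Omega)}^2$. Integrate over the hyperplanes normal to $e$, and use the Poincar\'e inequality on $\Omega$, to get
\[
\int_O\frac{F^2}{a}\,dv\le C\,\frac{\log2\Lambda}{\Lambda}\left(\int_\Omega|\nabla F|^2dv+\int_BF^2dv\right).
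\]
Average over $\tilde u$ and $s\in[0,1/\Lambda]$. The first term on the right becomes at most $C\log\beta\int|\nabla g|^2d\nu$. Since $a=1$ on $B$, the second inequality in \eqref{eq:slice} bounds the second term by $C\int_{v\in B}(g^2+|\nabla g|^2)d\nu$. The first inequality in \eqref{eq:slice}, and a sum over $S$, now give \eqref{eq:one}.

\emph{Step 4: case (ii).} The activation $h(v)$ depends only on the projection of $v$ onto a plane; if $v$ is scalar, add a dummy coordinate. Fix the orthogonal component, of norm at most $R_0$, so that now $v\in\R^2$. It suffices to prove \eqref{eq:one} with $B$ replaced by its projection $B'$, a dead disc of the same radius. Indeed, the bounded cylinder over $B'$ is convex and dead and contains $B$, so the Gaussian Poincar\'e inequality returns us to $B$.

Write $v=\rho e$ with $|e|=1$, and put $\Lambda(e)=\max(1,|\phi(e)|)\le C\beta$. For $\rho\le R_0$, homogeneity of $\phi$ gives
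\begin{equation}
\label{eq:ray}
a(\rho e)\le C\Lambda(e),\qquad \frac{\rho\Lambda(e)}{a(\rho e)}\le C\min(1,\beta\rho).
\end{equation}
Let $\zeta$ vanish on $[0,1]$, equal one on $[2,\infty)$, and be linear in between. For fixed $s\in[0,1]$ and $\tilde u$, let $F(v)$ be the value of $g$ at
\[
u=\tilde u+\beta H^\top Ky-s\,\zeta(\beta|v|)\,\psi(v).
\]
The cutoff changes $u$ by a vector of bounded $\Sigma^{-1/2}$-norm, so Step 2 still applies.

Let $\Theta_s=\{e:s\Lambda(e)\le1\}$. Let $\Omega_s$ be the union of the disc $\{|v|\le1/\beta\}$ and the rays $\{\rho e:e\in\Theta_s,\ \rho\le R_0\}$. This set contains $B'$, and $s\phi$ is bounded on it. We have $|\nabla F|\le|\nabla g|$ on the disc and $|\partial_\rho F|\le C|\nabla g|$ on the rays.

Put $I=\int_{\Omega_s}|\nabla g|^2dv$, and let $\bar F$ be the mean of $F$ on the disc. The Poincar\'e inequality on the disc gives
\[
\beta^2\int_{|v|\le1/\beta}(F-\bar F)^2dv\le CI.
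\]
For $1/2\beta\le\rho_1\le1/\beta\le\rho\le R_0$, Cauchy--Schwarz gives
\[
\big(F(\rho e)-F(\rho_1e)\big)^2\le\log(2\beta R_0)\int_0^{R_0}|\partial_\rho F(\rho'e)|^2\rho'\,d\rho' .
\]
Averaging over $\rho_1$, we obtain
\[
\int_{\Theta_s}\ \sup_{1/\beta\le\rho\le R_0}\big(F(\rho e)-\bar F\big)^2\,de\le CI\log\beta .
\]
Since $B'\subset\Omega_s$, these bounds imply $\bar F^2\le C\int_{B'}F^2dv+CI\log\beta$. Hence
\begin{equation}
\label{eq:last}
\int_{\Theta_s}\int_0^{R_0}\min(1,\beta\rho)F^2\,d\rho\,de\le C\int_{B'}F^2dv+CI\log\beta .
\end{equation}

Finally, average the first inequality in \eqref{eq:slice} over $s\in[0,1/\Lambda(e)]$ and integrate over $v$. By \eqref{eq:ray},
\[
\int_{|v|\le R_0}g^2d\nu\le C\int_0^1\left\langle\int_{\Theta_s}\int_0^{R_0}\min(1,\beta\rho)F^2\,d\rho\,de\right\rangle ds+C\int|\nabla g|^2d\nu .
\]
Insert \eqref{eq:last}. Since $\nu$ dominates a multiple of $ds\,dv\,\langle\cdot\rangle$ on $\{0\le s\le1,\ v\in\Omega_s\}$, this proves \eqref{eq:one}.
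\end{proof}

\end{document}
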